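# MARGIN GOVERNS GRADIENT DESCENT ON A RELU, BUT ONLY UNDER THE SQUARED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If an optimal rectified linear unit separates $n$ sample points with activation margin $\gamma$, it can be found by enumerating $n^{O(1/\gamma^2)}$ activation patterns. We ask whether the same promise forces the optimum to have a large basin of attraction. Under the squared loss it does. For arbitrary inputs and labels, gradient descent from a suitably scaled isotropic Gaussian converges to a global minimizer with probability at least $n^{-(1+o(1))/\gamma^2}$, whatever the dimension and the conditioning. The leading constant is sharp: on some instances gradient flow succeeds with probability at most $n^{-(1-O(\sqrt\gamma))/\gamma^2}$ at every initialization scale. Under every other $\ell^p$ loss with $1<p<\infty$ the answer is negative. There are instances of constant margin on which gradient flow succeeds with probability at most $\exp(-n^{\Omega(1)})$ at every scale.

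## 1 INTRODUCTION

Let $\sigma(t)=\max\{0,t\}$, and consider fitting a neuron $x\mapsto\sigma(w^\top x+b)$ to $n$ labeled points of $\mathbb R^d$. The problem is NP-hard (Goel et al., 2021) and W[1]-hard in $d$ (Froese et al., 2022). Anonymous (2027) identified a promise that removes the dimension from the exponent. If some optimal neuron keeps every input at distance $\gamma$ from its kink, then $n^{O(1/\gamma^2)}$ convex programs suffice to find an optimum, and this exponent has the right order under the Exponential Time Hypothesis (ETH). The argument treats all convex coercive losses alike. That work makes no claim about local search.

There is reason to doubt that a margin helps local search. A random neuron can have probability $e^{-\Omega(d)}$ of starting in a good activation region (Safran & Shamir, 2016). A margin places a ball around the optimum inside its basin of attraction, but the Gaussian measure of that ball is also exponentially small in $d$. The optimal activation region is larger than the ball, but a descent that starts in it may leave it. *Does a margin at the optimum make its basin of attraction large?* We show that the answer depends on the loss.

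### 1.1 Our Results

Inputs lie in the unit ball, and an instance is *$\gamma$-separated* if some optimum has activation margin at least $\gamma\in(0,1]$ (Section 2.1). *Initialization at scale $s$* draws $(w,b)$ from $N(0,s^2I)$. A run *succeeds* if its loss tends to the global minimum.

**Theorem 1.1** (restated as Theorem 3.2). *For every $\gamma$-separated instance under the squared loss, there is a scale at which gradient descent and gradient flow succeed with probability at least $n^{-(1+o(1))/\gamma^2}$. The $o(1)$ term depends on $n$ alone.*

The scale can be guessed at little cost (Corollary 3.3), and a similar bound holds for sums of several units (Corollary 3.4). Restarted gradient descent thus attains the order of exponent that ETH shows to be necessary. The second result determines its leading constant as $\gamma\to0$.

**Theorem 1.2** (restated as Theorem 4.1). *For every small $\gamma$, there are arbitrarily large $\gamma$-separated instances under the squared loss on which gradient flow succeeds with probability at most $n^{-(1-O(\sqrt\gamma))/\gamma^2}$ at every scale.*

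The third result shows that no other differentiable $\ell^p$ loss admits a polynomial bound.

**Theorem 1.3** (restated as Theorem 5.1). *Let $1<p<\infty$ and $p\ne2$. There are arbitrarily large $\frac1{10p}$-separated instances under the $\ell^p$ loss on which gradient flow succeeds with probability at most $\exp(-n^{\Omega(1)})$ at every scale.*

### 1.2 Our Techniques

Write the initial point as $\theta^\star+sg$, where $\theta^\star$ is the optimum, and suppose first that $g$ is standard Gaussian. While the activation pattern stays optimal, squared-loss descent multiplies $g$ by $(I-\eta H)^t$ for a fixed matrix $H$. All these matrices are averages of one chain of spectral projections. The entire history of a preactivation is therefore controlled by the maximum of a single random walk. As a result, $s$ can be as large as about $\gamma\|\theta^\star\|/\sqrt{2\ln n}$. The good set of vectors $g$ is symmetric, so moving the center of the Gaussian to the origin costs at most a factor $\exp(-\|\theta^\star\|^2/2s^2)$.

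For $p\neq2$ the derivative of the loss is curved, and perturbations $+\zeta$ and $-\zeta$ of a residual no longer cancel. They leave a force of order $\zeta^2$ with a fixed sign. We let many independent coordinates exert such forces on one shared coordinate, which they push into a bad well. Initializations too small to create this drift start in the bad well already.

### 1.3 Other Related Work

The nearest precedent is Zhang et al. (2015). They show by random projection that $n^{\tilde O(1/\varepsilon^2)}$ random starts include one with excess risk $O(\varepsilon)$, for Lipschitz losses of a bounded linear predictor. Their accuracy comes from the initial point, and the later steps need only avoid increasing the loss. Under the margin promise we obtain convergence to the exact optimum, with a number of starts independent of $\varepsilon$.

Safran & Shamir (2016) bound the probability of starting in a good activation region, and they point out that a descent may drift out of it. Theorems 1.1 and 1.3 determine, for differentiable $\ell^p$ losses, when a margin controls that drift.

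Other guarantees for gradient methods restrict the data or settle for an approximation. Yehudai & Shamir (2020) and Vardi et al. (2021) assume realizable labels and well-spread inputs. Boursier et al. (2022) and Lai et al. (2026) assume orthogonal or nearly orthogonal inputs. Frei et al. (2020) allow arbitrary bounded labels and reach loss $O(\sqrt{\mathrm{OPT}})+\varepsilon$.

### 1.4 Discussion

For every loss, a random neuron has the optimal activation pattern with probability $n^{-O(1/\gamma^2)}$. The failure in Theorem 1.3 is therefore caused by the dynamics. On its instances, all but a vanishing fraction of the runs that start with the optimal pattern fail, although the loss is convex on that region (Remark 5.2).

The positive result covers both discrete and continuous time. The two negative results are proved for gradient flow and isotropic Gaussian initialization, with a scale that may be tuned to the instance.

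### 1.5 Open Problems

The construction for Theorem 1.3 uses the curvature of the loss and does not cover $p=1$. We also do not know whether Theorem 1.1 survives when an output weight is trained along with the neuron.

### 1.6 Paper Organization

Section 2 defines the dynamics. Sections 3, 4 and 5 state the three results. Appendix A lists the imported facts, Appendix B credits the devices we borrow, and Appendix C contains the proofs.

## 2 PRELIMINARIES

### 2.1 The Loss and the Margin

A sample consists of $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $\|x_i\|\le1$. Write $\theta=(w,b)$ and $\tilde x_i=(x_i,1)$, and call $z_i=\theta^\top\tilde x_i$ the *preactivation* of point $i$. The point is *active* if $z_i>0$. For $1<p<\infty$ put

$$\varphi(r)=\frac{|r|^p}{p},\qquad \psi=\varphi',\qquad \widehat L(\theta)=\sum_i\varphi\big(y_i-\sigma(z_i)\big).$$

Following Anonymous (2027), an instance is *$\gamma$-separated* if some global minimizer $\theta^\star\ne0$ satisfies $|\theta^{\star\top}\tilde x_i|\ge\gamma\|\theta^\star\|$ for all $i$. We write $r^+=\max\{r,0\}$.

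### 2.2 The Dynamics

**Definition 2.1.** The *force* of point $i$ is $f_i=\chi_i\,\psi(y_i-\sigma(z_i))$. Here $\chi_i=1$ if $z_i>0$, $\chi_i=0$ if $z_i<0$, and $\chi_i\in[0,1]$ is arbitrary if $z_i=0$. *Gradient descent* with step size $\eta$ is the iteration $\theta_{t+1}=\theta_t+\eta\sum_if_i\tilde x_i$. A *trajectory* of gradient flow is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta=\sum_if_i\tilde x_i$ almost everywhere, for measurable $\chi_i$.

Our upper bounds on success probabilities apply to the event that *some* trajectory from the initial point succeeds. They therefore hold under every convention at the kink. All statements about derivatives are meant almost everywhere.

We often use the following *barrier principle*. If $\dot h\ge0$ whenever $h$ lies in an open interval, then $h$ cannot move downward within that interval, because its truncation to the interval is nondecreasing.

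**Lemma 2.2** (proved in Appendix C).

*(i) If $y_i\ge0$, then $f_i\le\psi(y_i)$, and $f_i\ge0$ whenever $z_i\le y_i$.*

*(ii) Along a trajectory, any $k$ points have total absolute force at most $k^{1/p}\big(p\widehat L(\theta(0))\big)^{1-1/p}$.*

Both constructions hold the bias in place with a *pin*, which consists of $W$ copies of the point $(0,y_0)$. The pin has no effect while $b<0$. Put $\tau_0=\inf\{t\ge0: b(t)>0\}$.

**Lemma 2.3** (proved in Appendix C). *Let $0<\delta<y_0$ and $\varepsilon\le1/2$. Consider a trajectory with $\tau_0<\infty$ along which the points outside the pin have total absolute force at most $\varepsilon W\delta^{p-1}$. Then there is $\tau\ge\tau_0$ such that $|b(t)-y_0|\le\delta$ for all $t\ge\tau$, and*

$$\|w(\tau)-w(\tau_0)\|\le2\varepsilon\big(|b(0)|+y_0\big).$$

## 3 DESCENT AT A LARGE MARGIN

### 3.1 Controlling All Times at Once

For a positive semidefinite matrix $H$, let $\mathcal M(H)$ be the set of matrices $F(H)$, where $F$ is a nonincreasing function from the spectrum of $H$ to $[0,1]$.

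**Lemma 3.1** (proved in Appendix C). *For $g\sim N(0,I)$, every vector $x$ and every $r>0$,*

$$\Pr\Big[\sup_{M\in\mathcal M(H)}|x^\top Mg|\ge r\Big]\le2\Pr\big[|x^\top g|\ge r\big].$$

### 3.2 The Success Probability

Put $\lambda=2+\sqrt{2\ln(8n)}$.

**Theorem 3.2** (restatement of Theorem 1.1; proved in Appendix C). *Let $p=2$, let $\theta^\star$ be a global minimizer with margin $\gamma$, and initialize at a scale $s\le s^\star:=\gamma\|\theta^\star\|/\lambda$. With probability at least*

$$\tfrac12\exp\big(-\|\theta^\star\|^2/2s^2\big),$$

*gradient flow, and gradient descent with any step size $0<\eta\le1/(2n)$, keep the activation pattern of $\theta^\star$ at all times and converge to a global minimizer. On the same event the iterates satisfy $\widehat L(\theta_t)-\min\widehat L\le ns^2/(\eta t)$ for $t\geq1$. At $s=s^\star$ the probability bound is $\frac12e^{-\lambda^2/2\gamma^2}=n^{-(1+o(1))/\gamma^2}$.*

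No knowledge of $\|\theta^\star\|$ is needed.

**Corollary 3.3** (proved in Appendix C). *Consider a rational $\gamma$-separated instance of bit length $L$ under the squared loss, and let $y_{\max}=\max\{1,|y_1|,\dots,|y_n|\}$. There is a distribution of scales, depending only on $n$, $L$ and $\gamma$, with the following property. With probability at least $2/3$, the best of $L\,n^{(1+o(1))/\gamma^2}$ independent runs of gradient descent, each of $\lceil2n^2y_{\max}^2/\varepsilon\rceil$ steps, has loss at most $\min\widehat L+\varepsilon$.*

The hard instances of Anonymous (2027) have labels in $\{0,1\}$ and a constant gap (Theorem A.3). Under the randomized form of ETH, no algorithm achieves the guarantee of Corollary 3.3 with exponent $o(1/\gamma^2)$.

**Corollary 3.4** (proved in Appendix C). *Consider the network $\sum_{j=1}^ka_j\sigma(\theta_j^\top\tilde x)$ under the squared loss, with fixed real output weights $a_j$. Suppose a global minimizer $\Theta^\star=(\theta_1^\star,\dots,\theta_k^\star)\neq0$ satisfies $|\theta_j^{\star\top}\tilde x_i|\ge\gamma\|\Theta^\star\|_F$ for all $i,j$. At a suitable scale, gradient flow succeeds with probability at least $\frac12(4nk)^{-2/\gamma^2}$.*

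## 4 THE EXPONENT IS SHARP

Theorem 3.2 asks for noise below the margin at $n$ points, and it pays for the whole norm of $\theta^\star$. Our instance makes both requirements necessary. Many coordinates are trapped if their initial values exceed the margin. One further coordinate carries almost all of $\|\theta^\star\|$, and it can make little progress until it is nearly at its optimal value.

**Theorem 4.1** (restatement of Theorem 1.2; proved in Appendix C). *There is an absolute constant $C$ such that, for every $\gamma\le1/145$ and infinitely many $n$, some rational $\gamma$-separated instance with $n$ points has the following property under the squared loss. For every $s>0$, gradient flow initialized at scale $s$ succeeds with probability at most $n^{-(1-C\sqrt\gamma)/\gamma^2}$.*

## 5 FAILURE UNDER THE OTHER LOSSES

**The Construction.** One coordinate $u$ is negative at the optimum, and it is trapped if it reaches $-1/4$ after the bias has settled. Small initializations start in this trap. Moderate ones are driven into it by the drift described in Section 1.2. Large ones permanently silence a point that the optimum fits.

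**Theorem 5.1** (restatement of Theorem 1.3; proved in Appendix C). *Let $1<p<\infty$ and $p\ne2$. There is $c_p>0$ such that, for infinitely many $n$, some rational $\frac1{10p}$-separated instance with $n$ points and positive labels has the following property under the $\ell^p$ loss. For every $s>0$, gradient flow initialized at scale $s$ succeeds with probability at most $\exp(-n^{c_p})$.*

**Remark 5.2.** The proof of Theorem 3.2 with $H=0$ shows, for every loss, that initialization at scale $s^\star$ produces the optimal pattern with probability at least $n^{-(1+o(1))/\gamma^2}$. On the instances of Theorem 5.1, the success probability conditioned on this event is thus still at most $\exp(-n^{\Omega(1)})$.

## A RESULTS IMPORTED FROM THE LITERATURE

**Lemma A.1** (Lévy's inequality; Ledoux & Talagrand, 1991, Chapter 2). *If $S_1,\dots,S_D$ are the partial sums of independent symmetric random variables, then $\Pr[\max_k|S_k|\ge r]\le2\Pr[|S_D|\ge r]$.*

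**Lemma A.2** (Gaussian shift inequality; see Kuelbs & Li, 1993). *If $E=-E$ is a Borel set and $g\sim N(0,I)$, then $\Pr[g\in h+E]\ge e^{-\|h\|^2/2}\Pr[g\in E]$ for every $h$.*

Indeed, the left side equals $e^{-\|h\|^2/2}\,\mathbb E[\mathbf 1_E(g)\cosh(h^\top g)]$.

**Theorem A.3** (Anonymous, 2027, Theorem 5.1 and Lemma C.2). *Multicolored clique with $k$ colors and $N\ge2k$ vertices reduces in polynomial time to training on $\gamma$-separated instances with $1/\gamma^2=16k+9$ and labels in $\{0,1\}$. The least sum of squared errors is $N-k$ on yes-instances and at least $N-k+1$ on no-instances.*

Trajectories exist from every initial point. The right side of the inclusion in Definition 2.1 is upper semicontinuous with nonempty compact convex values, which gives local existence (Aubin & Cellina, 1984, Chapter 2). Lemma 2.2(ii) bounds the speed, so solutions extend to all times.

## B COMPARISON WITH NEIGHBORING CONSTRUCTIONS

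**Remark B.1.** The principle that a monotone family of spectral filters is hardly more complex than a single filter comes from the theory of ordered smoothers (Kneip, 1994). Lemma 3.1 is an elementary form of it. Our contribution in Section 3 is to combine it with the shift inequality to measure a basin of attraction.

**Remark B.2.** Points on separate coordinate axes are used to create independent traps by Auer et al. (1995) and Safran & Shamir (2016). Goel et al. (2021) fix a coordinate with many copies of one point. We use both devices. The needle and wall of Theorem 4.1 and the drift blocks of Theorem 5.1 are, to our knowledge, new.

## C OMITTED PROOFS

*Proof of Lemma 2.2.* Part (i) holds because $\psi$ is increasing, $\psi(0)=0$ and $\sigma\ge0$.

For (ii), an absolutely continuous function has derivative zero almost everywhere on each of its level sets. Hence $\frac{d}{dt}\sigma(z_i)=\chi_i\dot z_i$, and

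$$\tfrac d{dt}\widehat L=-\sum_if_i\dot z_i=-\|\dot\theta\|^2\le0.$$

Thus $\sum_i|f_i|^{p/(p-1)}\le p\widehat L(\theta(0))$, and Hölder's inequality gives the claim. □

*Proof of Lemma 2.3.* When $0<b<y_0-\delta$ we have $\dot b\ge W\delta^{p-1}/2$. When $b>y_0+\delta$ we have $\dot b\le-W\delta^{p-1}/2$. So $b$ stays positive after $\tau_0$, enters $[y_0-\delta,y_0+\delta]$, and remains there. Since $b(\tau_0)=b(0)^+$, entering takes time at most $2(|b(0)|+y_0)/(W\delta^{p-1})$. The pin does not act on $w$, so $\|\dot w\|\le\varepsilon W\delta^{p-1}$. Multiplying this speed by the time proves the lemma. □

*Proof of Lemma 3.1.* Use an orthonormal eigenbasis of $H$, with eigenvalues $\mu_1\le\dots\le\mu_D$. In these coordinates put $S_k=\sum_{j\le k}x_jg_j$. For $M=F(H)$ write $F_k=F(\mu_k)$ and $F_{D+1}=0$. Summation by parts gives

$$x^\top Mg=\sum_{k=1}^D(F_k-F_{k+1})S_k.$$

The coefficients are nonnegative and sum to $F_1\le1$. The supremum is therefore at most $\max_k|S_k|$, and Lemma A.1 applies. □

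*Proof of Theorem 3.2.* Let $A$ be the set of points active at $\theta^\star$, and put $H=\sum_{i\in A}\tilde x_i\tilde x_i^\top$, so that $0\preceq H\preceq2nI$. Let $\mathcal C$ be the open cone on which every preactivation has the same strict sign as at $\theta^\star$. The loss is quadratic on $\mathcal C$ and has the interior minimizer $\theta^\star$. Hence

$$\widehat L(\theta)=\widehat L(\theta^\star)+\tfrac12(\theta-\theta^\star)^\top H(\theta-\theta^\star)\qquad(\theta\in\mathcal C).\tag{1}$$

*A symmetric event.* Let $\Pi$ be the orthogonal projection onto the range of $H$. Let $E$ be the set of vectors $g$ that satisfy the following three conditions, with suprema taken over $M\in\mathcal M(H)$:

$$\sup_M|(x_i,0)^\top Mg|<\sqrt{2\ln(8n)}\ \text{ for all } i,\qquad\sup_M|(0,1)^\top Mg|<2,\qquad\|\Pi g\|^2\le8n.$$

Take $g$ standard Gaussian. Lemma 3.1 and the bound $\Pr[|N(0,1)|\ge r]\le e^{-r^2/2}$ show that the first condition fails with probability at most $1/4$. The second fails with probability at most $2\Pr[|N(0,1)|\ge2]<1/8$. The third fails with probability at most $1/8$ by Markov's inequality, since $H$ has rank at most $n$.

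So $E$ has Gaussian measure at least $1/2$, and $E=-E$. By Lemma A.2, the initial point equals $\theta^\star+sg$ for some $g\in E$ with the stated probability.

*The run stays in the cone.* For $g\in E$ and $M\in\mathcal M(H)$ we have $s|\tilde x_i^\top Mg|<s\lambda\le\gamma\|\theta^\star\|$ for all $i$. Thus $\theta^\star+sMg\in\mathcal C$.

The matrices $(I-\eta H)^t$, $e^{-tH}$ and $I-\Pi$ all belong to $\mathcal M(H)$. By (1) and induction, the iterates are $\theta_t=\theta^\star+s(I-\eta H)^tg$. Likewise the flow is a linear differential equation in $\mathcal C$, and its unique solution $\theta^\star+se^{-tH}g$ never leaves $\mathcal C$. Both converge to $\theta^\star+s(I-\Pi)g\in\mathcal C$, which is optimal by (1).

*The rate.* For $0\le\mu\le1/\eta$ we have $\mu(1-\eta\mu)^{2t}\le1/(2e\eta t)$. The excess loss after $t$ steps is therefore at most $s^2\|\Pi g\|^2/(4e\eta t)\le ns^2/(\eta t)$. □

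*Proof of Corollary 3.3.* If no point is active at $\theta^\star$, rescale $\theta^\star$ to norm $1$, which changes neither its loss nor its margin. Otherwise, stationarity in $b$ shows that the mean preactivation of the active points equals their mean label $\bar y$. Hence $\gamma\|\theta^\star\|\le\bar y\le\sqrt2\|\theta^\star\|$, and the positive rational $\bar y$ lies in $[2^{-2L},2^L]$. In both cases

$$\gamma2^{-2L-1}/\lambda\le s^\star\le\min\{2^L/\lambda,\ y_{\max}\}.$$

Draw $s$ log-uniformly from $[\gamma2^{-2L-2}/\lambda,\,2^L/\lambda]$. It falls in $[e^{-1/\lambda}s^\star,s^\star]$ with probability $\Omega\big(1/(\lambda(L+\ln(1/\gamma)))\big)$. For such $s$, the event of Theorem 3.2 has probability at least $\frac12\exp(-e^{2/\lambda}\lambda^2/2\gamma^2)$. The product of these bounds is at least $n^{-(1+o(1))/\gamma^2}/L$. On this event, with $\eta=1/(2n)$, the excess loss is at most $2n^2y_{\max}^2/t$. Independent repetition completes the proof. □

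*Proof of Corollary 3.4.* The $nk$ preactivations are linear forms in $\Theta$ of norm at most $\sqrt2$. On the open cone where their signs agree with those at $\Theta^\star$, the predictions are linear in $\Theta$. So (1) holds there for some $H\succeq0$.

Let $E$ be the set of $g$ for which each form has supremum absolute value below $2\sqrt{\ln(4nk)}$ on $\{Mg:M\in\mathcal M(H)\}$. By Lemma 3.1 and a union bound, $E$ has Gaussian measure at least $1/2$. Take $s=\gamma\|\Theta^\star\|_F/(2\sqrt{\ln(4nk)})$, and apply Lemma A.2 and the cone argument above. □

Call an instance *rigid at $\theta^\star$* if every sequence whose loss tends to the minimum converges to $\theta^\star$. On such an instance every successful trajectory converges to $\theta^\star$.

### The construction behind Theorem 4.1

Put $K=\lfloor\sqrt{1/\gamma-1}\rfloor\ge12$. Let $N\to\infty$ with $K$ fixed, and put $W=N\lceil\ln N\rceil$ and $y_0=1-4N/W$. The weights are $a,c,v_1,\dots,v_N$, with basis vectors $e_a,e_c,e_1,\dots,e_N$. The sample consists of

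- the pin, $W$ copies of $(0,y_0)$;
- the *pairs* $(e_j,3)$ and $(-e_j,3)$, for $j\le N$;
- the *wall* $(e_c,K+1)$; and
- the *needle* $\big(\frac{e_a}{2K}-\frac{e_c}2,\,1\big)$.

Thus $n=N^{1+o(1)}$.

**Lemma C.1.** *The instance is $\gamma$-separated, and it is rigid at the point $\theta^\star$ with $(a,c,b)=(K^2,K,1)$ and $v=0$.*

*Proof.* If both preactivations of a pair are nonnegative, then $b\ge0$ and its squared error is $2(b-3)^2+2v_j^2$. Otherwise its squared error is at least $9$. If $k$ pairs are of the second kind, the pin and the pairs have total squared error at least

$$\mu(k)=9k+\min_b\big\{W(b-y_0)^2+2(N-k)(b-3)^2\big\}.$$

For $k=0$ the minimizer is $b=1$, and $\mu(0)=8N+16N^2/W<9N=\mu(N)$. The function $\mu$ is concave, so $\mu(k)>\mu(0)$ for $1\le k\le N$.

The point $\theta^\star$ attains $\mu(0)$ and fits the wall and the needle exactly. A minimizing sequence therefore eventually has $k=0$. It then has $b\to1$ and $v\to0$, and consequently $c\to K$ and $a\to K^2$.

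Every preactivation at $\theta^\star$ is at least $1$, and $\|\theta^\star\|\le K^2+1\le1/\gamma$. □

**Lemma C.2.** *Write $\xi=(a,c,b)$. For large $N$, every successful trajectory satisfies*

*(i) $|v_j(0)|\le(1+1/K)\max\{1,Kb(0)\}^{4/W}$ for all $j$; and*

*(ii) $\|\xi(0)\|\ge K^2-11K$.*

*Proof.* (i) The forces outside the pin sum to at most $6N+K+2\le W/(2K)$. So $\dot b\le-W(b-1)/2$ whenever $b>1+1/K$. It follows that $b\le1+1/K$ from time $T=\frac2W\ln\max\{1,Kb(0)\}$ onward.

Suppose that $t\ge T$ and $1+1/K<v_j<2-1/K$. Then the point $-e_j$ has force zero and the point $e_j$ has nonnegative force, so $\dot v_j\ge0$. The case of negative $v_j$ is symmetric. Since $v_j\to0$, the barrier principle gives

$$|v_j(t)|\le1+1/K\qquad\text{for all }t\ge T.\tag{2}$$

At any time with $v_j>0$ we also have $\dot v_j\ge-2v_j$. Indeed, if $b\ge v_j$, then $\dot v_j\ge(3-b-v_j)-(3-b+v_j)$. If $b<v_j$, then $\dot v_j\ge\min\{0,3-b-v_j\}\geq -2v_j$. By symmetry $|v_j(T)|\ge e^{-2T}|v_j(0)|$, and (i) follows from (2).

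(ii) Suppose that $\|\xi(0)\|<K^2-11K$. Let $f_{\rm w}$ and $f_{\rm n}$ be the forces of the wall and the needle, and let $f_0$ be the sum of all other forces. Then

$$\dot a=\frac{f_{\rm n}}{2K},\qquad\dot c=f_{\rm w}-\frac{f_{\rm n}}2,\qquad\dot b=f_0+f_{\rm w}+f_{\rm n}.$$

Success implies $\tau_0<\infty$.

*Before the bias becomes positive.* If $\tau_0>0$, then $T=0$. On $[0,\tau_0]$ we have $b\le0$, so $f_0\ge0$ by (2). With $\xi^\star=(K^2,K,1)$,

$$\tfrac12\tfrac d{dt}\|\xi-\xi^\star\|^2=f_0(b-1)+f_{\rm w}(z_{\rm w}-K-1)+f_{\rm n}(z_{\rm n}-1)\le0,$$

because each term is nonpositive. Hence $\|\xi(\tau_0)-\xi(0)\|\le2\|\xi(0)-\xi^\star\|\le4K^2$. Moreover $\frac d{dt}(b-c-3Ka)=f_0\ge0$. Therefore

$$a(\tau_0)-a(0)\le\frac{4\sqrt2K^2}{3K}<2K.$$

*While the bias settles.* By (i), $|v_j(0)|\le2$, so $\widehat L(\theta(0))=O(W)$. By Lemma 2.2(ii), the total absolute force outside the pin is $O(\sqrt{NW})=o(W)$. Lemma 2.3 with $\delta=1/2$ gives a time $\tau$ after which $0\le b\le2$, with $a(\tau)\le K^2-9K+o(1)$.

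*Afterwards.* Since $a\to K^2$, the ratio $a/K$ must cross $[K-8,K-7]$ after time $\tau$. During the crossing, $\dot a>0$ requires $0\le z_{\rm n}<1$, and hence

$$c=a/K+2b-2z_{\rm n}\in(K-10,K-3]\subset(0,K-2).$$

Whenever $t\ge\tau$ and $0<c<K-2$, the wall is active with $f_{\rm w}>1$, while $f_{\rm n}\le1$. Thus $\dot c>1/2$, and $c$ spends total time at most $2K$ in this interval after $\tau$. Since $\dot a\le1/(2K)$, the coordinate $a$ gains at most $1$ during the crossing. The crossing requires a gain of $K$, a contradiction. □

*Proof of Theorem 4.1.* Put $s_1=(1+3/K)/\sqrt{2\ln N}$.

If $s\le s_1$, the Gaussian tail in three dimensions bounds the probability of Lemma C.2(ii) by $N^{-B^2+o(1)}$, where

$$B=\frac{K^2-11K}{1+3/K}=\frac{1-O(\sqrt\gamma)}{\gamma}.$$

Now let $s>s_1$. Except with probability $e^{-N^2/2}$ we have $b(0)\le Ns$. The function $s\mapsto\max\{1,KNs\}^{4/W}/s$ is decreasing, and its value at $s_1$ is $(1+o(1))/s_1$. So Lemma C.2(i) requires

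$$|v_j(0)|/s\le\nu\sqrt{2\ln N}\quad\text{for all }j,\qquad\text{where }\nu=\frac{K+2}{K+3}<1.$$

These $N$ events are independent, and each fails with probability $N^{-\nu^2-o(1)}$. They all hold with probability at most $\exp(-N^{1-\nu^2-o(1)})$.

Both bounds are uniform in $s$, and $n=N^{1+o(1)}$. This proves the theorem. □

### The construction behind Theorem 5.1

Put $Y=\lfloor4p\rfloor+1$ and $u^\star=1-Y$. Let $r=1/8$ if $p>2$ and $r=-1/8$ if $p<2$. We have $\psi''(t)=(p-1)(p-2)\operatorname{sign}(t)|t|^{p-3}$. Hence both $\psi'$ and $\psi''$ lie between positive constants on $J=[r-\frac1{16},r+\frac1{16}]$. This is the only place where $p\neq2$ is used.

From now on, implied constants depend only on $p$. For a large integer $R$ set

$$\rho=R^{-5},\qquad\delta=R^{-9},\qquad\beta=R^{-18},\qquad m=R^{35},\qquad W=R^{\lceil p(10p+31)\rceil}.$$

The weights are $u$, $v_1,\dots,v_m$ and $q_1,\dots,q_R$, with basis vectors $e_u$, $e_j$ and $e'_k$. The sample consists of

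- the pin, $W$ copies of $(0,1)$;
- the *well points* $(e_u,Y)$ and $(-e_u,Y)$;
- the *decoys* $(e'_k,1)$, for $k\le R$; and
- for each $j\le m$, a *block* of four points, with matching signs in input and label:

$$\big(\rho e_j\pm\beta e_u,\ 1\pm(\beta u^\star+r)\big),\qquad\big(\pm\beta e_u,\ 1\pm(\beta u^\star-r)\big).$$

All block labels lie in $[3/4,5/4]$, and $n\le2W$. Write

$$h=\beta(u-u^\star),\qquad\zeta_0=b-1,\qquad\zeta_j=b-1+\rho v_j.$$

In block $j$, the differences between label and preactivation are $\pm(r-h)-\zeta_j$ and $\mp(r+h)-\zeta_0$.

**Lemma C.3.** *The instance is $\frac1{10p}$-separated, and it is rigid at the point $\theta^\star$ with $b=1$, $u=u^\star$, $v=0$ and $q=0$.*

*Proof.* If all four points of block $j$ are active, its loss is the sum of $\varphi$ at $r-h\pm\zeta_j$ and $r+h\pm\zeta_0$. These four numbers average to $r$. By strict convexity the loss is at least $4\varphi(r)$, and it approaches this value only if $h,\zeta_j,\zeta_0\to0$. If some point of the block is not active, the loss is at least $\varphi(3/4)=6^p\varphi(r)>4\varphi(r)$.

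At $\theta^\star$ the total loss is $4m\varphi(r)+\varphi(Y)$. If $b>2$, the pin and the blocks alone exceed this by at least $W/p-\varphi(Y)>1$.

If $b\le2$, the well points cost at least $\varphi(Y)$. This is clear if one of them is not active. If both are active, convexity gives a cost of at least $2\varphi(Y-2)>\varphi(Y)$, since $(1-2/Y)^p\ge1-2p/Y>1/2$.

So on $\{b\le2\}$ the point $\theta^\star$ minimizes the losses of the pin, the well points, each decoy and each block simultaneously. Along a minimizing sequence each of these losses tends to its minimum. The blocks then force $(b,u,v)\to(1,u^\star,0)$, and the decoys force $q\to0$.

Finally, all preactivations at $\theta^\star$ have absolute value at least $1/2$, and $\|\theta^\star\|\le Y\le5p$. □

The next lemma shows that the initial noise in $v$ survives until the bias has settled.

**Lemma C.4.** *Consider a trajectory with $\tau_0<\infty$ whose initial coordinates all lie in $[-R,R]$. Put*

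$$\Lambda=|u(0)|+|b(0)|+\sum_k(q_k(0)-1)^+\le2R^2.$$

*There is a time $\tau$ such that $|b(t)-1|\le\delta$ for all $t\ge\tau$, and*

$$|u(\tau)|\le\Lambda+R^{-3},\qquad|v_j(\tau)-v_j(0)|\le5R^{-3}\ \text{ for all } j.$$

*Proof.* We first show that $|u(\tau_0)|\le\Lambda$ and $|v_j(\tau_0)-v_j(0)|\le4R^{-3}$. This is trivial if $\tau_0=0$. Otherwise $b\le0$ on $[0,\tau_0]$.

Consider the longest initial part of this interval on which all block preactivations are at most $1/2$. There the block forces are nonnegative. Let $P(t)$ be the integral of their sum, and examine the contributions to the derivative of $b-|u|-\sum_kq_k$ when $u\ne0$:

- The pin contributes a nonnegative amount.
- Each decoy acts equally on $b$ and $q_k$, so it contributes zero.
- Since $b\le0$, only the well point on the side of $u$ can have nonzero force. It acts equally on $b$ and $|u|$, so it contributes zero.
- The blocks contribute at least $(1-\beta)\dot P$.

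On the set of times where $u=0$, the derivative of $|u|$ vanishes and the well forces are nonnegative. In either case

$$\tfrac d{dt}\Big(b-|u|-\sum_kq_k\Big)\ge\dot P/2.$$

Also $\dot q_k\ge0$ when $q_k<1$, so $q_k(t)\ge\min\{q_k(0),1\}$. Integrating and using $b(t)\le0$ gives $|u(t)|+P(t)/2\le\Lambda$. Hence $|v_j(t)-v_j(0)|\le\rho P(t)\le4R^{-3}$.

The block preactivations are then at most $\rho(R+1)+\beta\Lambda=o(1)$. By continuity, the part considered is all of $[0,\tau_0]$.

Next, $\widehat L(\theta(0))=O(WR^p)$. By Lemma 2.2(ii), the total absolute force outside the pin is $O(mR^{p-1}W^{1-1/p})$. Since $W^{1/p}\ge R^{10p+31}$, this is at most $R^{-5}W\delta^{p-1}$. Lemma 2.3 now gives $\tau$, with $\|w(\tau)-w(\tau_0)\|\le2R^{-5}(R+1)\le R^{-3}$. □

**Lemma C.5.** *In the setting of Lemma C.4, the following hold for $t\ge\tau$.*

*(i) $|\dot v_j|=O(\rho)$ for every $j$.*

*(ii) Whenever $u\le0$, the blocks contribute at least $c_0\beta\sum_{j\geq1}\zeta_j^2-O(1/R)$ to $\dot u$, for a constant $c_0>0$.*

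*(iii) If $u\ge-1/4$ at some time, then $u\ge-1/4$ at all later times.*

*Proof.* At time $\tau$ we have $h=o(1)$ and $|v_j|<R+1$. Let $t_1$ be the first later time at which $|h|=1/32$ or some $|v_j|=2R$. Before $t_1$ all block points are active, and $|\zeta_j|\le3R^{-4}$. Since $\psi$ is odd,

$$\dot v_j=\rho\big[\psi(r-h-\zeta_j)-\psi(r-h+\zeta_j)\big],\tag{3}$$

and block $j$ contributes $\beta G_j$ to $\dot u$, where

$$G_j=\psi(r-h-\zeta_j)+\psi(r-h+\zeta_j)-\psi(r+h-\zeta_0)-\psi(r+h+\zeta_0).$$

All arguments of $\psi$ here lie in $J$.

If $|v_j|>R+1$, then $\rho|v_j|>\delta$, so $\zeta_j$ has the sign of $v_j$. By (3), $|v_j|$ then decreases.

If $|h|>1/64$, then $G_j=2\psi(r-h)-2\psi(r+h)+o(1)$ has the sign opposite to $h$. In that case $u$ has the sign of $h$ and $|u|\ge R^{18}/64-Y$. The only active well point overshoots its label, so it too decreases $|u|$.

Therefore $|v_j|\le R+1$ and $|h|\le1/64$ up to time $t_1$. This forces $t_1=\infty$, and (i) follows from (3).

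For (ii), Taylor's theorem on $J$ gives positive constants $c_0,C_0$ with

$$G_j\ge c_0\zeta_j^2-C_0\zeta_0^2+2\psi(r-h)-2\psi(r+h)\ge c_0\zeta_j^2-C_0\delta^2-C_0h^+.$$

If $u\le0$, then $h^+\le\beta Y$. Multiply by $\beta$, sum over $j$, and use $\beta m\delta^2=\beta^2m=1/R$.

For (iii), suppose $-1/2<u<-1/4$. Both well points are active, and they contribute $\psi(Y-b-u)-\psi(Y-b+u)$ to $\dot u$. The two arguments lie in $[Y-2,Y]$, and the first exceeds the second by at least $1/2$. This contribution is therefore at least a positive constant. By (ii) the blocks contribute at least $-O(1/R)$. So $\dot u>0$ on this interval, and the barrier principle applies. □

*Proof of Theorem 5.1.* Write $\theta(0)=sg$ with $g$ standard Gaussian. Except with probability $e^{-\Omega(R)}$, the following three conditions hold:

- (a) every coordinate of $g$ lies in $[-R,R]$;
- (b) some decoy coordinate of $g$ is less than $-3$;
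- (c) at least $m/2$ of the $v$-coordinates of $g$ have absolute value at least $1/2$.

For (a) use a union bound over the $R^{O(1)}$ coordinates. For (b) use independence. For (c) use Hoeffding's inequality and $\Pr[|N(0,1)|\ge1/2]>0.6$.

Assume (a)–(c), and suppose that a trajectory succeeds. By Lemma C.3 it converges to $\theta^\star$. We reach a contradiction at every scale.

*Large scales, $s\ge1$.* By Lemma 2.2(i), the forces outside the pin sum to at most $O(m)$. So $\dot b\le-W/2$ whenever $b>2$. Since $b(0)\le Rs$, we have $b(t)\le2$ for all $t\ge s$. The decoy from (b) has $q_k(0)<-3s$ and $\dot q_k\le1$, so $q_k<-2$ at time $t=s$. Its force is zero from then on, which contradicts $q_k\to0$.

For $s<1$, Lemmas C.4 and C.5 apply. Since $u\to u^\star\le-4$, Lemma C.5(iii) forces

$$u(t)<-1/4\qquad\text{for all }t\ge\tau.\tag{4}$$

*Small scales, $s\le R^{-2}$.* All initial coordinates lie in $[-1/R,1/R]$, so $\Lambda\le2/R$. Hence $|u(\tau)|\le3/R$, which contradicts (4).

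*Moderate scales, $R^{-2}<s<1$.* Take an index $j$ from (c). By Lemmas C.4 and C.5(i), $|v_j|\ge R^{-2}/2-O(R^{-3})$ throughout $[\tau,\tau+1]$. Hence $|\zeta_j|\ge\rho|v_j|-\delta\ge R^{-7}/3$ there.

By (4), the well point $e_u$ has nonnegative force, while the well point $-e_u$ has force at most $\psi(Y)$. Lemma C.5(ii) therefore gives, on $[\tau,\tau+1]$,

$$\dot u\ge c_0\beta\cdot\frac m2\cdot\frac{R^{-14}}9-O(1)=\frac{c_0}{18}R^3-O(1).$$

Since $u(\tau)\ge-3R^2$, we obtain $u(\tau+1)>0$, which again contradicts (4).

The success probability is thus at most $e^{-\Omega(R)}$ at every scale. Since $n\le2R^{\lceil p(10p+31)\rceil}$, this is at most $\exp(-n^{c_p})$ for some $c_p>0$ and all large $R$. □
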